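# A Sharp Convergence Radius for EM in Truth Discovery with Fixed Source Biases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xiao et al. (KDD 2016) model the claims of $S$ sources about $N$ entities as a Gaussian mixture with noise level $\sigma$. Each component is centered at the truth plus a source bias in $[-C,C]^N$, and the truth is estimated by expectation-maximization (EM). We determine how far a local convergence guarantee for this model can be pushed when the biases are arbitrary, known to EM, and fixed across iterations. Let $\Lambda=\min\{S,NC^2/\sigma^2\}$ tend to infinity. The largest ball around the truth from which population EM converges for every configuration of biases has radius $(\pi+o(1))\sigma/\sqrt{\log\Lambda}$. In the worst case, the nearest spurious local maximum of the population likelihood is at distance $(x_*+o(1))\sigma/\sqrt{\log\Lambda}$, where $x_*=4.4934\ldots$ is the first positive root of $\tan x=x$. Both results hold in every dimension and need no separation between components. They rest on a characterization of all limiting likelihood profiles near the truth. Sample EM attains the same radius, up to statistical error, once $S$ exceeds $N^2C^2/\sigma^2$ by logarithmic factors.

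**CCS Concepts:** Information systems → Data mining

**Keywords:** Truth Discovery; EM Algorithm; Basin of Attraction; Lower Bound

## 1. INTRODUCTION

Sources that report on the same entities seldom agree, and *truth discovery* is the task of recovering the true values from their reports. Most methods alternate between assessing the sources and revising the estimate. Such a method can settle on a wrong answer, so one would like to know how good its starting point must be.

Xiao et al. [12] made this question precise with their randomized Gaussian mixture model (RGMM). The model has an unusual shape. It has one component per source, and these components may overlap heavily, yet all of them move with a single parameter, the truth $\mu^*$. Property 1 of [12] states that population EM contracts within distance $\|\mu^*\|_2/4$ of the truth when $\|\mu^*\|_2$ is large relative to the biases and the noise. However, the EM operator commutes with translations, so the correct radius cannot depend on $\mu^*$. It must be a function of $S$, $N$, $C$ and $\sigma$.

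In this paper we find its asymptotic form. We study the EM operators of the mixture with a given list of biases (Eqs. (2), (5) and (9) of [12]) and take the worst case over the list. We do not analyze Algorithm 1 of [12], which redraws the biases in every iteration. With $\Lambda=\min\{S,NC^2/\sigma^2\}\to\infty$, we prove the following.

(i) At the scale $\sigma/\sqrt{\log\Lambda}$, the normalized curvature of the population log-likelihood along any ray from the truth is asymptotically a mixture of cosines with frequencies in $[0,1]$. Every such mixture occurs.

(ii) Population EM contracts within distance $(\pi-o(1))\sigma/\sqrt{\log\Lambda}$ for all biases. Sample EM does so up to statistical error if there are enough sources.

(iii) The constant $\pi$ cannot be improved. Explicit biases trap population EM, and with high probability sample EM, from distance $(\pi+o(1))\sigma/\sqrt{\log\Lambda}$. For spurious local maxima of the population likelihood, the sharp constant is $x_*=4.4934\ldots$.

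The main tool is a band-limit inequality. If a unit-variance Gaussian mixture has Fisher information at least $e^{-L}$ in some direction, then almost all of that information is carried by frequencies below $(1+o(1))\sqrt L$.

Section 2 reviews earlier work. Section 3 gives the setting and our construction, and Section 4 states the results. Section 5 presents the extremal scenarios, and Section 6 concludes. The proofs are in the Appendix.

## 2. RELATED WORK

Likelihood-based aggregation of unreliable sources goes back to Dawid and Skene [3]. For real-valued claims, optimization methods [9] and graphical models [14] preceded the RGMM.

The analysis in [12] follows Balakrishnan et al. [1], whose population-then-sample strategy we also use. For two balanced components, the global behavior of EM is understood [2, 13]. For $k$ components with free means, bad local maxima exist [7], and local convergence is known under separation of order $\sigma\sqrt{\log k}$ [8, 11]. Segol and Nadler [11] obtain an essentially optimal initialization region under that assumption. A recent preprint [15] studies global convergence in one dimension with free weights. These works let the components move independently. In our problem they move rigidly, and the worst cases have spacing of order $\sigma/\sqrt{\log\Lambda}$.

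The closest work concerns the location of a known Gaussian-smoothed density. Take $\sigma=1$, and let $\psi$ be the score and $J$ the Fisher information. Gupta, Lee, Price and Valiant [5] prove in one dimension that
$$\mathbb E\,\psi(X-t)=Jt+O(\sqrt J\,t^2),$$
and Gupta, Lee and Price [4] extend the theory to higher dimensions. This expansion excludes spurious stationary points for $|t|\lesssim\sqrt J$, a range of $\Lambda^{-1/2+o(1)}$ in the worst case. It is the best earlier bound we know that covers all configurations. We enlarge the range to $(\pi-o(1))/\sqrt{\log\Lambda}$ and show that this is optimal.

Several of our ingredients have precedents. Lemmas 1(b) and 4 are versions of score moment bounds in [4, 5]. In [4], the scale $1/\sqrt{\log(1/J)}$ already appears in the control of the *fluctuations* of the shifted score. A sawtooth density is used in [5] to show that Fisher information can come from fine periodic structure. Jiang and Zhang [6] bound weighted derivatives of Gaussian mixtures with logarithmic losses, which is related in spirit to Lemma 3. Poisson summation for Gaussians on a lattice is standard [10].

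## 3. METHODOLOGY

### 3.1 Problem Formulation

**Input.** A *configuration* is a list of biases $\eta^1,\dots,\eta^S\in[-C,C]^N$, with repetitions allowed. The claims $Y^1,\dots,Y^S$ are drawn independently from $p_{\mu^*}$, where
$$p_\mu=\frac1S\sum_{s=1}^S\mathrm{Normal}(\mu+\eta^s,\sigma^2I_N).\tag{1}$$
The sign convention for the biases is immaterial.

**Output.** EM uses the configuration, the claims and a starting point $\mu^0$ to estimate $\mu^*$.

**Task.** Let $r_{\rm EM}$ be the supremum of the radii $r$ such that, for every configuration, population EM converges to $\mu^*$ whenever $\|\mu^0-\mu^*\|_2\le r$. Let $r_{\max}$ be the infimum, over configurations, of the distance from $\mu^*$ to another local maximizer of the population likelihood. We seek both radii.

We measure lengths in units of $\sigma$, so that $\sigma=1$, and we assume $\Lambda\ge4$. The letter $K$ denotes a universal constant that may change between occurrences. We write $\|\cdot\|_2$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(dx)$.

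**Table 1: Notations**

| Notation | Definition |
|---|---|
| $\Lambda$, $L$ | $\min\{S,NC^2/\sigma^2\}$ and $\log(2\Lambda)$ |
| $\varphi$ | standard normal density on $\mathbb R$ |
| $p$, $X$ | the density $p_0$ and a draw $X=\eta+Z$ from it |
| $\psi$, $\psi_v$ | the score $\nabla\log p$ and its component $v\cdot\psi$ |
| $\mathcal J$, $J_v$ | $\mathbb E[\psi(X)\psi(X)^\top]$ and $v^\top\mathcal Jv$ |
| $\Delta$ | the error $\mu-\mu^*$ |
| $\operatorname{sinc}x$ | $(\sin x)/x$ |

We also write $\|\Delta\|_{\mathcal J}^2=\Delta^\top\mathcal J\Delta$.

### 3.2 EM Operators

The E-step computes the posterior mean $\bar\eta(x)=\mathbb E[\eta\mid X=x]$. The sample operator is $M_S(\mu)=\frac1S\sum_s\big(Y^s-\bar\eta(Y^s-\mu)\big)$, and the population operator is $M(\mu)=\mathbb EM_S(\mu)$. Differentiating $p$ gives
$$\psi(x)=\bar\eta(x)-x=-\mathbb E[Z\mid X=x],\qquad \nabla\psi(x)=\operatorname{Cov}(\eta\mid X=x)-I\succeq-I.\tag{2}$$
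Put $X^s=Y^s-\mu^*$, $g(\Delta)=\mathbb E\psi(X-\Delta)$ and $g_S(\Delta)=\frac1S\sum_s\psi(X^s-\Delta)$. Then
$$M(\mu)-\mu^*=\Delta-g(\Delta),\qquad M_S(\mu)-\mu^*=\Delta-g_S(\Delta).\tag{3}$$

Here $g=\nabla D$, where $D(\Delta)=\mathrm{KL}(p_{\mu^*}\,\|\,p_{\mu^*+\Delta})$ is the loss in population log-likelihood. For a unit vector $v$, define the slope and the *curvature profile* by
$$h_v(t)=v\cdot g(tv)=\frac{d}{dt}D(tv),\qquad F_v(x)=\frac{h_v'(x/\sqrt L)}{J_v}.$$
Since $g(0)=0$,
$$h_v(x/\sqrt L)=\frac{J_v}{\sqrt L}\int_0^xF_v(y)\,dy.\tag{4}$$

### 3.3 Construction of Hard Biases

Biases on a lattice of spacing $2\pi/\omega$ leave a faint ripple of frequency $\omega$ in the density. This ripple carries Fisher information about $2\omega^2e^{-\omega^2}$. Algorithm 1 places several lattices far apart and sizes them to obtain a prescribed mix of frequencies. Their ends are tapered so that they carry negligible information. A *tent of width $l$* is the sequence of multiplicities $(l-|j|)_+$, $j\in\mathbb Z$, which sums to $l^2$.

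---
**Algorithm 1** Biases with a prescribed profile

**Input:** $S,N,C$; frequencies $\xi_1,\dots,\xi_d\in(0,1)$; weights $\rho_i>0$ with sum 1.

1. Set $v=(1,\dots,1)/\sqrt N$, $m=\lfloor\sqrt\Lambda\rfloor$ and $\alpha=L^3/\Lambda$.
2. For $1\le i\le d$, set $\omega_i=\xi_i\sqrt L$ and $S_i=\lceil S\rho_i\alpha e^{\omega_i^2}/(2\omega_i^2)\rceil$.
3. Set $\omega_0=2\sqrt L$ and $S_0=S-\sum_{i\ge1}S_i$.
4. For $0\le i\le d$, use Lagrange's theorem to write $S_i$ as $\lfloor S_i/m^2\rfloor$ copies of $m^2$ plus four squares smaller than $m^2$. Let $(n^i_j)_j$ be the sum of the corresponding tents.
5. For all $i$ and $j$, give $n^i_j$ sources the bias $\Big(\dfrac{i\sqrt\Lambda}{d+1}+\dfrac{2\pi j}{\omega_i}\Big)v$.

---

## 4. THEORETICAL ANALYSIS

Property 1 describes the likelihood near the truth. Property 2 gives contraction of population EM, and Property 3 gives the matching obstructions. Property 4 treats sample EM.

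### *Shape of the likelihood*

**PROPERTY 1.** *(a) For every configuration and unit vector $v$, there is a probability measure $\rho$ on $[0,1]$ such that*
$$\Big|F_v(x)-\int\cos(x\xi)\,\rho(d\xi)\Big|\le K(1+x)L^{-1/5}\qquad(0\le x\le\sqrt L).$$

*(b) Fix a probability measure $\rho$ on $[0,1]$ and $T,\epsilon>0$. If $\Lambda\ge\Lambda_0(\rho,T,\epsilon)$, there is a configuration on the line spanned by $v=(1,\dots,1)/\sqrt N$ such that*
$$\sup_{0\le x\le T}\Big|F_v(x)-\int\cos(x\xi)\,\rho(d\xi)\Big|\le\epsilon,\qquad \frac{L^3}{2\Lambda}\le J_v\le\frac{2L^3}{\Lambda}.$$

PROOF. See §A. □

Thus the locally uniform limits of curvature profiles are exactly the characteristic functions of symmetric distributions on $[-1,1]$.

### *Convergence of population EM*

**PROPERTY 2.** *There is a universal $K_0$ such that the following holds if $K_0L^{-1/5}\le\epsilon\le1/2$. For every configuration and every $\|\Delta\|_2\le(1-\epsilon)\pi/\sqrt L$,*
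$$\|M(\mu)-\mu^*\|_2^2\le\|\Delta\|_2^2-\frac\epsilon8\|\Delta\|_{\mathcal J}^2\le\Big(1-\frac{\epsilon}{16\Lambda}\Big)\|\Delta\|_2^2.\tag{5}$$

PROOF. See §B. □

The proofs of Property 1(a) and of the first inequality in (5) use the number, weights and size of the biases only through $\mathcal J\succeq e^{-L}I$. They therefore apply to any compactly supported mixing distribution, with any $L\ge2$ that satisfies this bound.

**PROPERTY 3.** *Let $0<\epsilon\le1/2$ and $\Lambda\ge\Lambda_0(\epsilon)$.*

*(a) There are a configuration and a starting point at distance $t_0=(1+\epsilon)\pi/\sqrt L$ from $\mu^*$ such that all population EM iterates remain at distance at least $t_0$. The same holds for sample EM with probability at least $1-K/(\epsilon L)^2$.*

*(b) For every configuration, $\mu^*$ is the only local maximizer of the population likelihood within distance $(1-\epsilon)x_*/\sqrt L$. Some configuration has another one within distance $(1+\epsilon)x_*/\sqrt L$.*

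PROOF. See §C. □

Restoring $\sigma$ and using $L\sim\log\Lambda$, Properties 2 and 3 give our main result.

**COROLLARY 1.** *As $\Lambda=\min\{S,NC^2/\sigma^2\}\to\infty$, with no other restriction on $S,N,C,\sigma$,*
$$r_{\rm EM}=(\pi+o(1))\frac{\sigma}{\sqrt{\log\Lambda}},\qquad r_{\max}=(x_*+o(1))\frac{\sigma}{\sqrt{\log\Lambda}}.$$

### *Convergence of sample EM*

**PROPERTY 4.** *Let $\epsilon$ be as in Property 2, let $0<\delta<1$, and put $\gamma^2=(N\log S+\log(1/\delta))/S$. Suppose $\gamma^2\le c_0\epsilon^2/(\Lambda L)$ for a small universal $c_0>0$. For every configuration, the following holds with probability at least $1-\delta$. From every start with $\|\mu^0-\mu^*\|_2\le(1-\epsilon)\pi/\sqrt L$, the sample EM iterates stay in this ball and satisfy*
$$\|\mu^n-\mu^*\|_2^2\le\Big(1-\frac{\epsilon}{32\Lambda}\Big)^n\|\mu^0-\mu^*\|_2^2+\frac{K\Lambda\gamma^2}{\epsilon^2}.$$
*Moreover, each limit point $\hat\mu$ satisfies $\|\hat\mu-\mu^*\|_{\mathcal J}^2\le K\gamma^2/\epsilon^2$.*

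PROOF. See §D. □

For fixed $\epsilon$ and $\delta$, the last bound is within a factor $O(\log S)$ of the Cramér–Rao value $N/S$.

## 5. EXTREMAL SCENARIOS

Two choices of $\rho$ in Property 1(b) attain the constants. Fix $0<\epsilon\le1/2$ and let $\Lambda$ be large.

**Scenario 1: a pure ripple.** Let $\rho$ be the point mass at 1, with $T=2\pi$ and accuracy $\epsilon/(2\pi)$. The integral in (4) is then within $\epsilon$ of $\sin x$ on $[0,2\pi]$. Since $\sin((1+\epsilon)\pi)\le-2\epsilon$,
$$h_v(t_0)\le-\epsilon J_v/\sqrt L\qquad\text{at }t_0=(1+\epsilon)\pi/\sqrt L.\tag{6}$$
At this point EM moves away from the truth.

**Scenario 2: a ripple on a parabola.** The function sinc decreases strictly on $[0,x_*]$ and increases strictly on $[x_*,3x_*/2]$. Put $\beta=-\operatorname{sinc}((1+\epsilon/2)x_*)>0$. Let $\rho$ have mass $1/(1+\beta)$ at 1 and the rest at 0. The integral in (4) approximates $x(\operatorname{sinc}x+\beta)/(1+\beta)$. With $T=2x_*$ and fine enough accuracy,
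$$h_v\big(x_*/\sqrt L\big)<0<h_v\big((1+\epsilon)x_*/\sqrt L\big).\tag{7}$$

**Result Analysis.** The recursion (3) does not involve $\mu^*$. In Scenario 1 we may therefore take $\|\mu^*\|_2$ as large as Property 1 of [12] requires, and EM remains trapped. So that property fails for the fixed-bias operator.

The scenario also limits the speed of convergence. The Jacobian of $M$ at $\mu^*$ is $I-\mathcal J$, and $J_v\le2L^3/\Lambda$. Hence the last factor in (5) cannot be reduced below $1-4L^3/\Lambda$ on any ball. For fixed $\epsilon$, the gap of order $1/\Lambda$ in (5) is optimal up to a factor $O(L^3)$.

## 6. CONCLUSIONS

For the RGMM with known, fixed biases, local convergence of EM needs neither a strong signal nor separated components. The worst-case radius is asymptotically $\pi\sigma/\sqrt{\log\Lambda}$, and spurious maxima first appear at about $1.43$ times that distance. These statements are asymptotic, and our error term $L^{-1/5}$ decays slowly, so they give no numerical prediction for a few dozen sources. They also concern the worst configuration. Independent uniform biases may typically allow a larger basin.

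## 7. REFERENCES

[1] S. Balakrishnan, M. J. Wainwright, and B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Ann. Statist.*, 2017.

[2] C. Daskalakis, C. Tzamos, and M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. In *Proc. of COLT*, 2017.

[3] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Appl. Stat.*, 1979.

[4] S. Gupta, J. C. H. Lee, and E. Price. High-dimensional location estimation via norm concentration for subgamma vectors. In *Proc. of ICML*, 2023. arXiv:2302.02497.

[5] S. Gupta, J. C. H. Lee, E. Price, and P. Valiant. Finite-sample maximum likelihood estimation of location. In *Proc. of NeurIPS*, 2022. arXiv:2206.02348.

[6] W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 2009.

[7] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. In *Proc. of NIPS*, 2016.

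[8] J. Kwon and C. Caramanis. The EM algorithm gives sample-optimality for learning mixtures of well-separated Gaussians. In *Proc. of COLT*, 2020.

[9] Q. Li, Y. Li, J. Gao, B. Zhao, W. Fan, and J. Han. Resolving conflicts in heterogeneous data by truth discovery and source reliability estimation. In *Proc. of SIGMOD*, 2014.

[10] D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 2007.

[11] N. Segol and B. Nadler. Improved convergence guarantees for learning Gaussian mixture models by EM and gradient EM. *Electron. J. Stat.*, 2021. arXiv:2101.00575.

[12] H. Xiao, J. Gao, Z. Wang, S. Wang, L. Su, and H. Liu. A truth discovery approach with theoretical guarantee. In *Proc. of KDD*, 2016.

[13] J. Xu, D. Hsu, and A. Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. In *Proc. of NIPS*, 2016.

[14] B. Zhao and J. Han. A probabilistic model for estimating real-valued truth from conflicting sources. In *Proc. of QDB*, 2012.

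[15] Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.

# APPENDIX

The score has linear growth and bounded derivative, and $p$ has Gaussian tails. This justifies the integrations by parts and the differentiations under the integral below.

## A. PROOF OF PROPERTY 1

For unit vectors $v,e$, put
$$q_e=\partial_ep/\sqrt p,\qquad \tau_tf(x)=f(x+tv).$$
Then $\|q_e\|^2=J_e$. Let $\hat q_v$ be the unitary Fourier transform of $q_v$, and let $\nu_v$ be the image of $|\hat q_v(\zeta)|^2d\zeta$ under $\zeta\mapsto|\zeta\cdot v|$. This measure has mass $J_v$, and
$$\langle\tau_tq_v,q_v\rangle=\int\cos(t\xi)\,\nu_v(d\xi).\tag{8}$$
We use three lemmas, proved in A.1–A.3.

**LEMMA 1.** *(a) $e^{-L}\le J_v\le1$. (b) $\mathbb E\psi_v^4\le3J_v$ and $\mathbb E[\psi_v^2e^{4|\psi_v|}]\le KJ_v$.*

**LEMMA 2.** *For $0\le t\le1$,*
$$\Big|\frac d{dt}\,e\cdot g(tv)-\langle\tau_tq_v,q_e\rangle\Big|\le Kt\sqrt{J_vJ_e}.$$

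**LEMMA 3 (band limit).** *For $1\le B\le\sqrt L$,*
$$\nu_v\big((\sqrt L+3B,\infty)\big)\le KB^{-2/3}J_v.$$

Taking $B=L^{3/10}$ gives
$$\nu_v\big(\{\xi>\sqrt L\,(1+3L^{-1/5})\}\big)\le KL^{-1/5}J_v.\tag{9}$$
By Lemma 2 and (8),
$$F_v(x)=J_v^{-1}\int\cos(x\xi/\sqrt L)\,\nu_v(d\xi)+O(x/\sqrt L).$$
Let $\rho$ be the law of $\min\{\xi/\sqrt L,1\}$ under $\nu_v/J_v$. Outside the set in (9), this truncation changes the cosine by at most $3xL^{-1/5}$. On that set, it changes the cosine by at most 2. This proves part (a). Part (b) is proved in A.4.

### A.1 Proof of Lemma 1

By (2) and Jensen's inequality, $J_v\le\mathbb E(v\cdot Z)^2=1$. Integration by parts and Cauchy–Schwarz give
$$1=-\mathbb E[\psi_v(X)\,v\cdot X]\le\sqrt{J_v(1+NC^2)}.$$
Next, let $u=\max_sv\cdot\eta^s$. By (2), $\psi_v(x)\le u-v\cdot x$. Keeping only a component that attains $u$,
$$J_v\ge\mathbb E(v\cdot X-u)_+^2\ge\frac1{2S}.$$
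The two lower bounds give $J_v\ge1/(2\Lambda)=e^{-L}$.

For (b), integrate by parts and use $\partial_v\psi_v\ge-1$:
$$\mathbb E\psi_v^{2k+2}=\int\psi_v^{2k+1}\,\partial_vp=-(2k+1)\mathbb E[\psi_v^{2k}\partial_v\psi_v]\le(2k+1)\mathbb E\psi_v^{2k}.$$
Hence $\mathbb E\psi_v^{2k+2}\le(2k+1)!!\,J_v$. Finally, $e^{4|y|}\le2\cosh4y$ and $\sum_k16^k(2k+1)!!/(2k)!<\infty$. □

### A.2 Proof of Lemma 2

We have $e\cdot g(tv)=\int(\tau_tp)\psi_e$. Its derivative in $t$ is $\langle \exp(\ell/2)\,\tau_tq_v,q_e\rangle$, where
$$\ell(x)=\log\frac{p(x+tv)}{p(x)}=\int_0^t\psi_v(x+uv)\,du.$$
For $0\le u\le t\le1$, (2) gives
$$\psi_v(x)-1\le\psi_v(x+uv)\le\psi_v(x+tv)+1.$$
Thus $|\ell|\le t(y+1)$, where $y(x)=\max\{|\psi_v(x)|,|\psi_v(x+tv)|\}$.

We have $(\exp(\ell/2)-1)^2\le\ell^2\exp|\ell|$ and $\tau_tp\le\exp(|\ell|)\min\{p,\tau_tp\}$. Therefore
$$\big\|(\exp(\ell/2)-1)\tau_tq_v\big\|^2\le Kt^2\int y^2\exp(4y)\min\{p,\tau_tp\}.$$
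Where $y=|\psi_v(x)|$, bound the minimum by $p$. Elsewhere, bound it by $\tau_tp$. The integral is then at most $2\mathbb E[\psi_v^2\exp(4|\psi_v|)]\le KJ_v$. Cauchy–Schwarz against $q_e$ finishes the proof. □

### A.3 Proof of Lemma 3

We replace the denominator of $q_v$ by a slowly varying function, which almost commutes with a high-pass filter. Rotate coordinates so that $v$ is the first basis vector. All convolutions act on the first coordinate.

Put $r=B^{-2/3}\le1$ and
$$k(u)=\frac2{\pi r}\Big(1+\frac{u^2}{r^2}\Big)^{-2},\qquad\tilde p=k*p,\qquad\tilde q=\frac{\partial_vp}{\sqrt{\tilde p}}.$$
The density $k$ has mean 0 and variance $r^2$. We claim
$$\tilde p\ge p/2,\qquad\|\sqrt{\tilde p}-\sqrt p\|^2\le r^2J_v/4,\qquad\tau_u\tilde p\le(1+|u|/r)^4\,\tilde p.\tag{10}$$

For the first bound, (2) gives $\tau_up\ge p\exp(u\psi_v-u^2/2)$, so Jensen's inequality gives $\tilde p\ge pe^{-r^2/2}$. The second follows from convexity of $y\mapsto(\sqrt y-\sqrt p)^2$ and from $\|\tau_u\sqrt p-\sqrt p\|\le|u|\,\|q_v\|/2$. The third holds for $k$, because $\sqrt{1+a^2}\le(1+|b|)\sqrt{1+(a+b)^2}$, and it is preserved by convolution.

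*Step 1: changing the denominator.* We have
$$\|q_v-\tilde q\|^2=\int\psi_v^2\,p\,\big(1-\sqrt{p/\tilde p}\big)^2.$$
Where $\psi_v^2\le1/r$, the integrand is at most $(2/r)(\sqrt{\tilde p}-\sqrt p)^2$. Elsewhere it is at most $r\psi_v^4p$. By (10) and Lemma 1,
$$\|q_v-\tilde q\|^2\le4rJ_v,\qquad\|\tilde q\|^2\le2J_v.\tag{11}$$

*Step 2: commuting with a filter.* Fix a smooth even probability density $G$ supported in $[-1,1]$, with characteristic function $\check G$. Put $\Omega=\sqrt L+B$. Let $\chi$ be the indicator of $[-\Omega-B,\Omega+B]$ convolved with $G(\cdot/B)/B$. Then $0\le\chi\le1$ and $|\chi'|,|\chi''|\le K$. Also $\chi=1$ on $[-\Omega,\Omega]$, and $\chi=0$ outside $[-\Omega-2B,\Omega+2B]$.

The operator $H$ with Fourier multiplier $1-\chi$ has norm at most 1. It is given by
$$Hf=f-\kappa*f,\qquad\kappa(u)=\frac{\sin((\Omega+B)u)}{\pi u}\,\check G(Bu).$$
Since $\kappa$ is even,
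$$H\tilde q-\frac{H\partial_vp}{\sqrt{\tilde p}}=\int\kappa(u)\,(\tau_u\tilde q)\Big(\sqrt{\tau_u\tilde p/\tilde p}-1\Big)du.$$
By (10), applied to $u$ and $-u$, the last bracket is at most $2|u|/r+u^2/r^2$ in absolute value. The function $\check G$ decays rapidly and $Br\ge1$. Minkowski's inequality therefore yields
$$\Big\|H\tilde q-\frac{H\partial_vp}{\sqrt{\tilde p}}\Big\|^2\le\frac{KJ_v}{(Br)^2}=KB^{-2/3}J_v.\tag{12}$$

*Step 3: filtering the numerator.* Let $z=H\varphi'$. The functions $H\partial_vp$ and $\tilde p$ are averages of the same translates of $z$ and $k*\varphi$, respectively, each multiplied by a Gaussian density in the other coordinates. Joint convexity of $(a,b)\mapsto a^2/b$ gives
$$\int\frac{(H\partial_vp)^2}{\tilde p}\le\int_{\mathbb R}\frac{z^2}{k*\varphi}\le Kr^{-3}\int_{\mathbb R}(1+u^4)z(u)^2\,du.$$
Here we used $(k*\varphi)(u)\ge r^3(1+u^2)^{-2}/K$, which follows by restricting $\varphi$ to $[-1,1]$.

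Up to a constant, $\hat z(\xi)=(1-\chi(\xi))\,\xi e^{-\xi^2/2}$. By Plancherel's theorem, the last integral equals
$$\|\hat z\|^2+\|\hat z''\|^2\le K\int_\Omega^\infty\xi^6e^{-\xi^2}d\xi\le K\Omega^5e^{-\Omega^2}.$$
Now $r^{-3}\le L$, $\Omega\le2\sqrt L$, and $e^{-\Omega^2}\le e^{-L-2\sqrt L}\le J_ve^{-2\sqrt L}$. Hence
$$\int\frac{(H\partial_vp)^2}{\tilde p}\le KL^{7/2}e^{-2\sqrt L}J_v\le KL^{-1/3}J_v\le KB^{-2/3}J_v.\tag{13}$$

The mass in the lemma is at most $\|Hq_v\|^2$. The triangle inequality and (11)–(13) complete the proof. □

### A.4 Proof of Part (b)

*One lattice.* Let $a=2\pi/\omega\le1$, and let $w$ be a finitely supported probability vector on $\mathbb Z$. Define
$$f(x)=\sum_jw_j\varphi(x-aj),\qquad \mathcal E(w)=\sum_j(\sqrt{w_{j+1}}-\sqrt{w_j})^2,\qquad A(\omega)=2\omega^2e^{-\omega^2}.$$
Poisson summation gives
$$\theta(x):=a\sum_j\varphi(x-aj)=1+2\sum_{l\ge1}e^{-l^2\omega^2/2}\cos(l\omega x)\ge\tfrac12.$$
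So $b:=\theta'/\theta$ satisfies $b(x)=-2\omega e^{-\omega^2/2}\big(\sin\omega x+O(e^{-\omega^2/2})\big)$. We show that, for $0\le t\le1$,
$$\big\langle\tau_t(b\sqrt f),b\sqrt f\big\rangle=A(\omega)\big(\cos\omega t+O(t+e^{-\omega^2/2})\big),\tag{14}$$
$$\big\|f'/\sqrt f-b\sqrt f\big\|^2\le K\omega^2\mathcal E(w).\tag{15}$$

For (14), note that $\|\tau_t\sqrt f-\sqrt f\|\le t/2$ and $\sup b^2\le KA(\omega)$. So the left side is $\int f\,b\,\tau_tb+O(tA(\omega))$. The function $b$ has period $a$, and $\sum_lf(x+al)=\theta(x)/a$. The integral therefore equals $a^{-1}\int_0^a\theta\,b\,\tau_tb$, and the expansions of $\theta$ and $b$ give (14).

For (15), put $P=f/\theta$. The left side equals $\int\theta P'^2/P$. Given $x$, let $U,U'$ be independent integers with law $a\varphi(x-aj)/\theta(x)$, and put $W=w_U/a$ and $W'=w_{U'}/a$. Then $P=\mathbb EW$, and differentiating the law gives
$$P'=\operatorname{Cov}(W,aU)=\tfrac a2\,\mathbb E[(W-W')(U-U')].$$
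Since $\mathbb E(\sqrt W+\sqrt{W'})^2\le4P$, Cauchy–Schwarz gives
$$P'^2/P\le a^2\,\mathbb E\big[(\sqrt W-\sqrt{W'})^2(U-U')^2\big].$$
Multiply by $\theta$ and integrate in $x$. Using $\theta\ge1/2$ and $\int\varphi(x)\varphi(x-al)dx=e^{-a^2l^2/4}/\sqrt{4\pi}$,
$$\int\frac{\theta P'^2}P\le a^3\sum_ll^2e^{-a^2l^2/4}\sum_j(\sqrt{w_{j+l}}-\sqrt{w_j})^2.$$
The inner sum is at most $l^2\mathcal E(w)$, and $\sum_ll^4e^{-a^2l^2/4}\le Ka^{-5}$. This proves (15).

*Validity of Algorithm 1.* For $x\le T$, the function $\cos(x\xi)$ is $T$-Lipschitz in $\xi$. We may thus assume that $\rho$ has finitely many atoms $\xi_i\in(0,1)$, with masses $\rho_i$. Below, $o(\cdot)$ refers to $\Lambda\to\infty$ with $\rho$ and $T$ fixed, uniformly in $S,N,C$ and in $0\le t\le T/\sqrt L$.

Put $\lambda_i=S_i/S$. For $i\ge1$, the number rounded in line 2 tends to infinity, because $S\alpha\ge L^3$. It is $o(S)$, because $\alpha e^{\omega_i^2}=2L^3e^{-(1-\xi_i^2)L}$. Hence $S_0>0$ for large $\Lambda$, and
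$$\lambda_iA(\omega_i)=(\rho_i+o(1))\alpha\quad(i\ge1),\qquad\lambda_0A(\omega_0)=o(\alpha).\tag{16}$$
Block $i$ has half-width at most $2\pi m/\omega_i=o(\sqrt\Lambda)$. So each bias is $uv$ with $|u|\le\sqrt\Lambda\le C\sqrt N$, and it lies in $[-C,C]^N$.

*The ends are negligible.* A tent of width at most $m$ has $\mathcal E\le2\sum_{j\le m}1/j\le2L$. The functional $\mathcal E$ is homogeneous of degree one. It is also subadditive, by the reverse triangle inequality in $\mathbb R^2$. With $w^i=n^i/S_i$, it follows that
$$\lambda_i\omega_i^2\,\mathcal E(w^i)\le\frac{8L^2}S\Big(\frac S{m^2}+4\Big)\le\frac{KL^2}\Lambda=o(\alpha).\tag{17}$$

*Joining the blocks.* The density is a standard Gaussian in the directions orthogonal to $v$, so we may work on the line. Write $p=\sum_i\lambda_if_i$, where $f_i$ is the density of block $i$. Put $q_i=\sqrt{\lambda_i}f_i'/\sqrt{f_i}$ and $r_i=\lambda_if_i/p$. Then $q_v=\sum_i\sqrt{r_i}\,q_i$.

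Let $I_i$ be the interval of radius $\sqrt\Lambda/(3d+3)$ about the center of block $i$. For large $\Lambda$, these intervals are more than 1 apart, and $\int_{I_i^c}f_i\le e^{-c\Lambda}$ with $c=c(d)>0$. The fourth moment of the score of $f_i$ is at most 3, and $\lambda_if_i(1-r_i)\le\sum_{j\ne i}\min\{f_i,f_j\}$. Cauchy–Schwarz gives
$$\|(1-\sqrt{r_i})q_i\|^4\le3\sum_{j\ne i}\int\min\{f_i,f_j\}\le6de^{-c\Lambda},\qquad\|q_i\mathbf 1_{I_i^c}\|^4\le3e^{-c\Lambda}.$$
Consequently $\langle\tau_tq_v,q_v\rangle=\sum_i\langle\tau_tq_i,q_i\rangle+o(\alpha)$. By (14)–(17),
$$\langle\tau_tq_v,q_v\rangle=\alpha\Big(\sum_{i=1}^d\rho_i\cos(\omega_it)+o(1)\Big).$$
At $t=0$ this gives $J_v=(1+o(1))\alpha$. At $t=x/\sqrt L$, Lemma 2 gives the required profile. □

## B. PROOF OF PROPERTY 2

Write $\Delta=tv$ with $t>0$ and $\|v\|_2=1$. If $K_0$ is large, then $t\le1$. Let $\mathcal A=t^{-1}\int_0^t\tau_u\,du$, a Fourier multiplier of norm at most 1. Integrating Lemma 2 gives, for every unit vector $e$,
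$$\frac{e\cdot g(tv)}t=\langle\mathcal Aq_v,q_e\rangle+O\big(t\sqrt{J_vJ_e}\big).\tag{18}$$
For $e=v$, the main term is $\int\operatorname{sinc}(t\xi)\,\nu_v(d\xi)$.

We must also control the length of the whole step. We have
$$\partial_vq_e=\sqrt p\,\Big(\mathbb E[(v\cdot Z)(e\cdot Z)-v\cdot e\mid X=x]-\tfrac12\psi_v\psi_e\Big).$$
Jensen's inequality and Lemma 1 give $\|\partial_vq_e\|\le\sqrt2+\sqrt3/2<3$. The part of $q_e$ with frequencies $|\zeta\cdot v|>1/t$ therefore has norm at most $3t$. Splitting the inner product at this frequency and using $\|q_e\|\le1$,
$$|\langle\mathcal Aq_v,q_e\rangle|\le\sqrt{\nu_v([0,1/t])}+3t\sqrt{J_v}.$$
Taking the supremum over $e$ in (18) and squaring,
$$\|g(tv)\|_2^2\le t^2\big(\nu_v([0,1/t])+KtJ_v\big).\tag{19}$$

Let $\Phi(x)=2\operatorname{sinc}x-\mathbf 1\{x\le1\}$. By (18) and (19),
$$1-\frac{\|\Delta-g(\Delta)\|_2^2}{t^2}\ge\int\Phi(t\xi)\,\nu_v(d\xi)-KtJ_v.$$
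We have $\Phi\ge-2$ everywhere. On $[0,\pi]$ we have $\Phi(x)\ge\frac12(1-x/\pi)$, because $2\sin1-1>1/2$ and $\operatorname{sinc}x\ge1-x/\pi$ there.

Outside the set in (9), $t\xi\le(1-\epsilon/2)\pi$ once $K_0\ge6$, so $\Phi(t\xi)\ge\epsilon/4$. The right side above is thus at least $(\epsilon/4-KL^{-1/5})J_v$, which is at least $\epsilon J_v/8$ for large $K_0$. This is the first inequality in (5). The second follows from Lemma 1(a). □

## C. PROOF OF PROPERTY 3

The statement about sample EM needs the following lemma, proved in C.1.

**LEMMA 4.** *Let $\Psi(y)=y^2\exp|y|$. If $\|\Delta\|_2\le2\pi/\sqrt L$, then $\mathbb E\Psi(\psi_e(X-\Delta))\le KJ_e$ for every unit vector $e$.*

*Part (a).* Use Scenario 1 and start at $\mu^*+t_0v$. The biases are collinear, so the $v$-coordinate of the error evolves on its own, by $t\mapsto t-h_v(t)$. This map is nondecreasing by (2). By (6), it sends $[t_0,\infty)$ into itself.

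The same argument applies to sample EM whenever $v\cdot g_S(t_0v)\le0$. By (6), Lemma 4 and Chebyshev's inequality, this fails with probability at most $KL/(\epsilon^2SJ_v)$. Since $SJ_v\ge L^3/2$, part (a) follows.

*Part (b), existence.* In Scenario 2, (7) shows that $D(tv)$ attains its minimum over $[x_*/\sqrt L,(1+\epsilon)x_*/\sqrt L]$ at an interior point. For $y\perp v$ we have $D(tv+y)=D(tv)+\|y\|_2^2/2$. So this point is a local minimizer of $D$ on $\mathbb R^N$.

*Part (b), exclusion.* The function $\operatorname{sinc}x-\cos x=-x\operatorname{sinc}'x$ is positive on $(0,x_*)$. It is bounded away from zero on $[1,(1-\epsilon)x_*]$, while $\cos x\ge\cos1$ on $[0,1]$. Hence there are $\vartheta\in(0,1)$ and $c_\epsilon>0$, depending only on $\epsilon$, such that
$$\operatorname{sinc}x-\vartheta\cos x\ge c_\epsilon\qquad\text{on }[0,(1-\epsilon)x_*].$$
Take any configuration, any unit vector $v$, and $t=x/\sqrt L$ with $0<x\le(1-\epsilon)x_*$. For large $\Lambda$, Property 1(a) and (4) give
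$$\frac{h_v(t)/t-\vartheta h_v'(t)}{J_v}\ge\int\big(\operatorname{sinc}(x\xi)-\vartheta\cos(x\xi)\big)\rho(d\xi)-KL^{-1/5}>0.$$
At a local minimizer $tv$ of $D$ we would have $h_v(t)=0$ and $h_v'(t)\ge0$, a contradiction. □

### C.1 Proof of Lemma 4

The expectation equals $\mathbb E[\Psi(\psi_e(X))R(X)]$, where $R(x)=p(x+\Delta)/p(x)$. Joint convexity of $(a,b)\mapsto a^Lb^{1-L}$ bounds $\mathbb ER^L$ by its value for a single Gaussian. Thus
$$(\mathbb ER^L)^{1/L}\le\exp\big((L-1)\|\Delta\|_2^2/2\big)\le K.$$
Since $L\ge2$, we have $\Psi(y)^{L/(L-1)}\le y^2\exp(4|y|)$. By Hölder's inequality and Lemma 1(b), the expectation is at most $KJ_e^{1-1/L}$. Finally, $J_e^{-1/L}\le\exp(1)$ by Lemma 1(a). □

## D. PROOF OF PROPERTY 4

Let $\mathcal B$ be the ball $\|\Delta\|_2\le(1-\epsilon)\pi/\sqrt L$, and put $R_S=g_S-g$. We first show that, with probability at least $1-\delta$,
$$|u\cdot R_S(\Delta)|\le K\gamma\|u\|_{\mathcal J}\qquad\text{for all }u\in\mathbb R^N,\ \Delta\in\mathcal B.\tag{20}$$

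Fix $\Delta\in\mathcal B$ and a unit vector $e$, and let $V=\psi_e(X-\Delta)$. Lemma 4 and the inequality $\exp y\le1+y+\Psi(y)/2$ give
$$\log\mathbb E\exp\big(\lambda(V-\mathbb EV)\big)\le KJ_e\lambda^2\qquad(|\lambda|\le1).$$
By Chernoff's bound, with probability at least $1-2\exp(-x)$,
$$|e\cdot R_S(\Delta)|\le K\big(\sqrt{J_ex/S}+x/S\big).$$

Apply this on an $S^{-2}$-net of $\mathcal B$ and to the directions of a $1/2$-net of the unit sphere of $\|\cdot\|_{\mathcal J}$. There are at most $(15S^2)^N$ pairs, so $x=KS\gamma^2$ suffices for a union bound. The hypothesis gives $1/S\le\gamma^2\le1/(2\Lambda)\le J_e$, so each deviation is at most $K\gamma\sqrt{J_e}$.

The same chain of inequalities shows that $\Lambda<S$, so $\Lambda=NC^2$. By (2), $R_S$ is then $2S$-Lipschitz. Passing from the net to all of $\mathcal B$ costs $2/S\le2\gamma\sqrt{J_e}$, and passing to all directions costs a factor 2. This proves (20).

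Since $\mathcal J\preceq I$, (20) gives $\|R_S(\Delta)\|_2\le K\gamma$, and (19) gives $\|\Delta-g(\Delta)\|_{\mathcal J}\le K\|\Delta\|_{\mathcal J}$. By Property 2, the next error $\Delta^+=\Delta-g(\Delta)-R_S(\Delta)$ satisfies
$$\begin{aligned}\|\Delta^+\|_2^2&\le\|\Delta\|_2^2-\frac\epsilon8\|\Delta\|_{\mathcal J}^2+K\gamma\|\Delta\|_{\mathcal J}+K\gamma^2\\&\le\|\Delta\|_2^2-\frac\epsilon{16}\|\Delta\|_{\mathcal J}^2+\frac{K\gamma^2}\epsilon.\end{aligned}\tag{21}$$
By Lemma 1(a), the last expression is at most $(1-\epsilon/(32\Lambda))\|\Delta\|_2^2+K\gamma^2/\epsilon$. The squared radius of $\mathcal B$ is at least $\pi^2/(4L)$, so $\mathcal B$ is invariant when $c_0$ is small. Iterating gives the first bound of Property 4.

Finally, by (2) and (3), sample EM is gradient descent with unit step on $-\frac1S\sum_s\log p(X^s-\Delta)$. This function is bounded below and has Hessian at most $I$, so each step lowers it by at least $\|g_S(\Delta)\|_2^2/2$. Every limit point is therefore a fixed point. Setting $\Delta^+=\Delta$ in (21) gives $\|\Delta\|_{\mathcal J}^2\le K\gamma^2/\epsilon^2$. □
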